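# Common information from the basic inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** There are two ways to prove that the mutual information of two random variables cannot be turned into a common message. The first uses hypercontractivity. The second adjoins auxiliary random variables and then applies only the basic inequalities of information theory, monotonicity and submodularity. Razenshteyn compared the two for a pair of noisy bits and found the known bounds of the second kind far weaker. We ask how much the second method can prove when any finite family of auxiliary variables is allowed.

In this paper:

- We describe the rate triples that the method cannot exclude. They are exactly those realized by an entropy-like function with a joint concavity property.
- We show that for every finite distribution the method proves the quantitative Gács–Körner bound, losing a factor $O(\log\log(4/\pi))$ in the hypercontractivity parameter. Here $\pi$ is the least probability of a letter.
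- We show that for two noisy bits and private messages of equal length it loses nothing: it excludes every triple that is not achievable.

## 1 Introduction

We begin with an example. Let $x$ be a uniform bit, and let $y$ differ from $x$ with probability $\varepsilon<1/2$. Call this distribution $D_\varepsilon$. A sender sees $n$ independent copies of $(x,y)$. She broadcasts $\gamma n$ bits to two receivers and sends them $\alpha n$ and $\beta n$ private bits. With high probability, the first receiver must recover the $x$'s and the second the $y$'s. Hypercontractivity gives [1]

$$\alpha+\beta+(2-2\varepsilon)\gamma\ge 2. \tag{1}$$

The older technique of conditional independence [4, 5] gives (1) with $2^{-k}$ in place of $2\varepsilon$, where $k\approx 2/\varepsilon$. Figure 3 of [1] displays the gap: for $\varepsilon=0.1$ the two slopes are $1.11$ and $1.000015$. But the older technique uses nothing except the basic inequalities. Is the gap the price of this restriction?

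A short argument suggests that it is not. Let $z$ be the common message. The basic inequalities imply

$$H(z|W)\le H(z|U)+H(z|V)+I(U:V|W). \tag{2}$$

Suppose $\varepsilon=1/m$. Take $r$ uniform in $\{1,\dots,m\}$ and independent of $x$, and let $y\ne x$ exactly when $r=1$. For $j\ge2$, let $w_j$ be a blank if $r\in\{1,j\}$, and $(r,x)$ otherwise. Let $v_j$ consist of $r$ and, if $r>j$, of $x$.

Since $I(x:y|w_j)=0$, inequality (2) gives $H(z|w_j)\le e$, where $e=H(z|x)+H(z|y)$. Next, $v_2$ determines $w_2$, and $I(v_{j-1}:w_j|v_j)=0$ for $j\ge3$. By induction $H(z|v_m)\le(m-1)e$. Finally, $v_m=r$ is independent of $x$, so $H(z)\le me$. This yields (1) with $\varepsilon$ in place of $2\varepsilon$.

Now consider any distribution $\mathcal D$ of a pair $\omega=(x,y)$ with finite support $\Omega$. Its *profile* is the set of achievable triples $(\alpha,\beta,\gamma)$. By [2], these are the triples for which some random variable $z$ satisfies

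$$H(x|z)\le\alpha,\qquad H(y|z)\le\beta,\qquad I(z:xy)\le\gamma. \tag{3}$$

**Definition 1.** Let $w_1,\dots,w_m$ be finite random variables jointly distributed with $(x,y)$. They *refute* $(\alpha,\beta,\gamma)$ if there is no monotone submodular function $h$ on the subsets of $\{x,y,w_1,\dots,w_m,z\}$ such that

- $h$ equals Shannon entropy on the subsets without $z$;
- $h(x|z)\le\alpha$, $h(y|z)\le\beta$ and $h(z)\le\gamma$.

Here $h(U|V)=h(UV)-h(V)$. The *virtual profile* of $\mathcal D$ is the set of triples that no such family refutes.

By linear programming duality, a refutation is a finite sum of basic inequalities, as in the example. The virtual profile contains the profile, and we ask how much larger it is.

In Section 2 we characterize the virtual profile (Theorem 1). In Section 3 we bound it through a mixing time. This gives a quantitative form of the Gács–Körner theorem [3] that is optimal up to a double logarithm (Corollary 1). In Section 4 we prove that for $D_\varepsilon$ the two profiles coincide on the plane $\alpha=\beta$ (Theorem 3). In particular, every triple violating (1) has a refutation.

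The bounds on the true profile are known. The profile of $D_\varepsilon$ was determined by Yu [8], and the corresponding problem for rectangles with equal sides was solved by Kirshner and Samorodnitsky [7]. What is new is that the basic inequalities suffice.

Earlier work pointed to limits of such proofs. The general bound of [5] is exponentially small in the length of a chain of auxiliary pairs. Matveev and Romashchenko [9] showed that on optimal expanders Ingleton's inequality, the natural test with two auxiliary variables, holds up to a logarithmic error.

The functions of Section 2 are relatives of $\Phi$-entropies, whose joint convexity is known to imply inequalities like (2) [10, 11]. The substance of Theorem 1 is a converse. Section 3 adapts an argument of Gao, Junge, LaRacuente and Li [12] for quantum entropy.

Our refutations come from a compactness argument, and we give no bound on their size. We do not treat the whole profile of $D_\varepsilon$ for $\alpha\ne\beta$, and we do not claim that the two profiles agree for every $\mathcal D$.

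## 2 Virtual profile and virtual entropies

Let $\mathcal M$ be the cone of nonnegative measures on $\Omega$. Write $|\mu|$ for the total mass of a possibly signed measure.

**Definition 2.** A *virtual entropy* is a function $S(\mu)=\varphi(\mu)-|\mu|\log|\mu|$ on $\mathcal M$ such that

1. $\varphi$ is continuous, concave and positively homogeneous;
2. $K(\mu,\nu)=S(\mu)+S(\nu)-S(\mu+\nu)$ is concave in the pair $(\mu,\nu)$.

The function $K$ is homogeneous, so its concavity is equivalent to superadditivity. For a finite variable $U$ jointly distributed with $\omega$, put

$$\mu_u(\cdot)=\Pr[\omega=\cdot,\ U=u],\qquad H_S(Uz)=\sum_u S(\mu_u).$$

Conditional entropies $H_S$ and mutual informations $I_S$ are defined by the usual subtractions, with Shannon entropy for the terms without $z$.

A genuine variable $z$ gives a virtual entropy, namely the entropy of the image of $\mu$ under the channel $\omega\to z$. By strong subadditivity, so does a quantum system with states $\rho_\omega$. Hence the lower bounds below also hold for quantum $z$.

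**Theorem 1.** *A triple belongs to the virtual profile if and only if some virtual entropy satisfies (3), with $H_S$ and $I_S$ in place of $H$ and $I$.*

*Proof of the "if" part.* Adding a linear function to $\varphi$ does not affect (3), so we may assume that $\varphi$ vanishes on point masses. Then $\varphi\ge0$ and $H_S(z)=I_S(z:xy)$. We check the basic inequalities for $h=H_S$.

We have $H_S(z|W)=\sum_w\varphi(\mu_w)\ge0$, and $I_S(z:U|W)\ge0$ because $\varphi$ is superadditive. The function $\sum_iS(\mu_i)-S(\sum_i\mu_i)$ is a sum of values of $K$ at linear arguments, so it is superadditive. It vanishes when only one $\mu_i$ is nonzero, so it is also nonnegative. This gives $I_S(U:V|Wz)\ge0$ and $H_S(U|Wz)\ge0$. ∎

The "only if" part is proved in the Appendix.

It therefore suffices to prove inequalities for virtual entropies, and we may assume that $S$ is smooth. Indeed, replace $S(\mu)$ by $\mathrm E\,S((1-t)\mu+t|\mu|\lambda)$, where $\lambda$ is a random probability measure with a smooth density supported inside the simplex. The new function is a virtual entropy. On the simplex it is a convolution, so it is smooth up to the boundary of $\mathcal M\setminus\{0\}$. It tends to $S$ as $t\to0$.

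Statements use bits. Proofs that involve derivatives use natural logarithms.

**Lemma 1.** *For smooth $S$, the function $Q(\mu;\nu)=-\frac{d^2}{dt^2}S(\mu+t\nu)\big|_{t=0}$ is nonnegative and convex in the pair $(\mu,\nu)$. If $|\mu|=1$ and $|\nu|=0$, then $Q(\mu;c\mu+\nu)=c^2+Q(\mu;\nu)$.*

*Proof.* Nonnegativity holds because $S$ is concave. We have

$$2S(\mu)-S(\mu+t\nu)-S(\mu-t\nu)=2|\mu|\ln2-K(\mu+t\nu,\mu-t\nu),$$

and the right side is convex in $(\mu,\nu)$. Divide by $t^2$ and let $t\to0$. Convexity extends to the boundary of $\mathcal M$ by continuity. The last claim holds because the Hessian of the homogeneous function $\varphi$ at $\mu$ annihilates $\mu$. ∎

## 3 Bounding the virtual profile by the mixing time

Consider the walk that alternates between values of $x$ and values of $y$, moving by the conditional distributions of $\mathcal D$. Let $r_k(x,y)$ be the probability that $2k-1$ steps from $x$ end at $y$, divided by the marginal probability of $y$.

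**Theorem 2.** *Let $(\alpha,\beta,\gamma)$ belong to the virtual profile of $\mathcal D$.*

1. *If $r_k\le L$ everywhere, then $\alpha+\beta+(2-\frac1k)\gamma\ge H(x)+H(y)-\frac{\log L}{k}$.*
2. *If $|r_k-1|\le\frac1{12}$ everywhere, then $\alpha+\beta+(2-\frac1{12k})\gamma\ge H(x)+H(y)$.*

*Proof.* Let $S$ be a smooth virtual entropy. For probability measures $\mu,\nu$, put

$$D(\mu\|\nu)=S(\nu)+\nabla S(\nu)(\mu-\nu)-S(\mu)=\int_0^1(1-r)\,Q(\nu+r(\mu-\nu);\mu-\nu)\,dr.$$

By Lemma 1, $D$ is jointly convex. Let $F(\omega)$ be the point mass at $\omega$, and let $E_x,E_y$ be the conditional expectations given $x$ and given $y$. Put

$$I=I_S(z:xy)=\mathrm E\,D(F\|\mathcal D),\qquad \Delta_x=I-I_S(z:x)=\mathrm E\,D(F\|E_xF).$$

Define $\Delta_y$ likewise, and let

$$\Delta=\Delta_x+\Delta_y=2I+H_S(x|z)+H_S(y|z)-H(x)-H(y).$$

It suffices to prove $I\le k\Delta+\ln L$ in the first case and $I\le12k\Delta$ in the second.

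For any function $G$ from $\Omega$ to probability measures, the definition of $D$ and joint convexity give

$$\mathrm E\,D(F\|E_xG)=\Delta_x+\mathrm E\,D(E_xF\|E_xG)\le\Delta_x+\mathrm E\,D(F\|G).$$

The same holds for $y$. Taking $G=(E_xE_y)^kF$, we get by induction

$$\mathrm E\,D(F\|G)\le k\Delta. \tag{4}$$

The measure $G(x,y)$ has density $r_k(x,y')$ with respect to $\mathcal D$ at the point $(x',y')$. Also $\mathrm E\,G=\mathcal D$.

*Case 1.* By superadditivity, $K(t\mu,\nu)$ is nondecreasing in $\nu$, so $\nabla S(\nu)\mu$ is nonincreasing in $\nu$. Homogeneity of $\varphi$ gives $D(\mu\|\nu)=\nabla S(\nu)\mu+1-S(\mu)$ and $\nabla S(L\nu)\mu=\nabla S(\nu)\mu-\ln L$. Since $G\le L\mathcal D$, we obtain $D(F\|\mathcal D)\le D(F\|G)+\ln L$. Now apply (4).

*Case 2.* We first show that for $\mu_s=(1-s)\nu+s\mu$,

$$D(\mu_s\|\nu)\ge\tfrac{s^2}{2}D(\mu\|\nu). \tag{5}$$

Let $f(r)=Q(\mu_r;\mu-\nu)$. For $r<r'<1$, put $c=(1-r')/(1-r)$. The point $(\mu_{r'},c(\mu-\nu))$ is a convex combination of $(\mu_r,\mu-\nu)$ and $(\mu,0)$, with weights $c$ and $1-c$. So $c^2f(r')\le cf(r)$, which means that $(1-r)f(r)$ is nonincreasing. Chebyshev's integral inequality now gives

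$$D(\mu_s\|\nu)=\int_0^1(s-r)_+f(r)\,dr\ge\int_0^1(s-r)_+(1-r)f(r)\,dr\ge\tfrac{s^2}2\int_0^1(1-r)f(r)\,dr,$$

which is (5).

By assumption $G'=2\mathcal D-G$ is a probability measure. Joint convexity gives $D(\frac{F+G'}2\|\mathcal D)\le\frac12D(F\|G)$. Since $\frac13F+\frac23\mathcal D=\frac23\cdot\frac{F+G'}2+\frac13G$, inequality (5) yields

$$\tfrac1{18}D(F\|\mathcal D)\le\tfrac13D(F\|G)+\tfrac13D(G\|\mathcal D).$$

Write $G=\frac{11}{12}\mathcal D+\frac1{12}G''$, where $G''$ is a probability measure with mean $\mathcal D$. Convexity gives $\mathrm E\,D(G\|\mathcal D)\le\frac1{12}\mathrm E\,D(G''\|\mathcal D)\le I/12$. With (4) we get $I/18\le k\Delta/3+I/36$, that is, $I\le12k\Delta$. ∎

Let $(Tf)(x)=\mathrm E[f(y)\mid x]$. Following [1], let $\delta(\mathcal D)$ be the largest $\delta\le1$ such that $\|Tf\|_{p'}\le\|f\|_p$ for all $f$, where $p=2-\delta$ and $p'$ is the conjugate exponent. By [6], it is also the largest $\delta$ for which $\alpha+\beta+(2-\delta)\gamma\ge H(x)+H(y)$ holds on the profile.

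**Corollary 1.** *There is an absolute constant $c>0$ with the following property. If all marginal probabilities of $\mathcal D$ are at least $\pi$, then on the virtual profile*

$$\alpha+\beta+\Big(2-\frac{c\,\delta(\mathcal D)}{\log\log(4/\pi)}\Big)\gamma\ge H(x)+H(y).$$

*Proof.* The case $\delta(\mathcal D)=0$ follows from the basic inequalities. Otherwise put $\delta=\delta(\mathcal D)/2$ and use the standard mixing estimate (see [13]), which we recall.

By duality, the adjoint of $T$ satisfies the same norm bound as $T$. By Jensen's inequality, one step maps $L_r$ to $L_{r/(1-\delta)}$ with norm one whenever $r\ge2$. We have $\|f\|_\infty\le e\|f\|_r$ for $r\ge\ln(1/\pi)$. Hence some $m=O(\delta^{-1}\log\log(4/\pi))$ steps map $L_2$ to $L_\infty$ with norm at most $e$. By duality they also map $L_1$ to $L_2$ with norm at most $e$.

Expanding the norm bound around $f=1$ shows that one step contracts mean-zero functions in $L_2$ by a factor $1-\delta$. So $|r_k-1|\le e^2(1-\delta)^{2k-1-2m}$. This is at most $1/12$ for some $k=m+O(1/\delta)$, and Theorem 2 applies. ∎

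**Remark.** Let $(x,y)$ be a random incident point and line in a projective plane of order $q$, and put $N=q^2+q+1$. At most $2q+1$ walks of length three join a point to a line, so $r_2\le2$. Theorem 2 gives

$$\alpha+\beta+\tfrac32\gamma\ge2\log N-\tfrac12$$

on the virtual profile. This is tight within one bit for empty $z$, for $z=x$ and for $z=y$. The analogous bound for Kolmogorov complexity was proved in [14] by counting edges in subgraphs.

## 4 The virtual profile of the fixed-distance pair

Given $\tau\in[0,1]$, let $p\le1/2$ satisfy $H(p)=\tau$. Put

$$R(\tau)=\begin{cases}2\tau,&2p(1-p)\le\varepsilon,\\[2pt] \tau+pH\!\big(\frac{\varepsilon}{2p}\big)+(1-p)H\!\big(\frac{\varepsilon}{2(1-p)}\big),&2p(1-p)>\varepsilon.\end{cases}$$

The second expression is the entropy of the table $(1-p-\frac\varepsilon2,\frac\varepsilon2,\frac\varepsilon2,p-\frac\varepsilon2)$. The function $R$ is continuous and nondecreasing. These are the exponents of the Hamming spheres in [1], except that the threshold printed there as $1-\sqrt{1-\varepsilon}$ is replaced by the root of $2p(1-p)=\varepsilon$.

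**Theorem 3.** *Let $0<\varepsilon<1/2$ and $0\le\tau\le1$. Every triple in the virtual profile of $D_\varepsilon$ with $\alpha+\beta\le2\tau$ satisfies*

$$\gamma\ge1+H(\varepsilon)-R(\tau).$$

*The triple $(\tau,\tau,1+H(\varepsilon)-R(\tau))$ belongs to the profile. Thus the two profiles coincide on the plane $\alpha=\beta$, and (1) holds on the whole virtual profile.*

Achievability is classical. If $2p(1-p)\ge\varepsilon$, take a uniform bit $z$ and let $(x\oplus z,y\oplus z)$ be independent of $z$ with the table above. For smaller $p$, time-share between the boundary case and $z=(x,y)$. These triples satisfy (1), so the last claim follows from the first. It remains to prove the lower bound.

Fix a smooth virtual entropy $S$ for $\mathcal D=D_\varepsilon$. From now on bits take the values $\pm1$. Let $\eta(u)$ be the entropy of a bit with mean $u$, so that $\eta'=-\operatorname{artanh}$.

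We study all pairs $(\xi,\zeta)$ of uniform bits jointly distributed with $\omega$. The laws of $(\omega,\xi,\zeta)$ form a compact convex set. By Definition 2, $H_S(\xi\zeta|z)$, $H_S(\zeta|\xi z)$ and $H_S(\xi|\zeta z)$ are concave on it.

Let $\xi_r$ be $\xi$ multiplied by an independent sign with mean $r$. Define a function $M$ and a number $u\in[0,1]$ by

$$M(r)=\tfrac12\big(H_S(\xi_r|z)+H_S(\zeta_r|z)\big),\qquad M(1)=\eta(u).$$

### Noise on one bit

We need Mrs. Gerber's lemma [15] for virtual entropies.

**Lemma 2.** *If $0<u<1$, then $M(r)\ge\eta(ru)$ for $0\le r\le1$.*

*Proof.* The two values of $\xi_r$ have measures $\frac12(\mathcal D\pm r\nu_\xi)$ for some $\nu_\xi$ with $|\nu_\xi|=0$. So $M(r)$ equals $\ln2-S(\mathcal D)$ plus the average of $S(\mathcal D+r\nu)$ over $\nu=\pm\nu_\xi,\pm\nu_\zeta$. Put $f=-M''$, an even function.

By Lemma 1, the average of $Q(\mathcal D+r\nu;c\mathcal D+c'\nu)$ equals $c^2+(c'-rc)^2f(r)$ and is convex in $(r,c,c')$. Subtract $2c'$ and take the infimum over $c,c'$. The result is $-(r^2+1/f(r))$, with $1/0=\infty$. It is convex and even, so $r^2+1/f(r)$ is nonincreasing on $[0,1)$.

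Let $\psi(r)=M(r)-\eta(ru)$. Then $\psi''=(u^{-2}-r^2)^{-1}-f$ has the sign of $r^2+1/f-u^{-2}$. So $\psi$ is first convex and then concave. Since $\psi(0)=\psi'(0)=\psi(1)=0$, it is nonnegative. ∎

### The extremal tables

Fix $J>0$ and put $\theta=\tanh J$. Let $\Theta(u)$ be the maximum of $H(\xi\zeta)+J\,\mathrm E\xi\zeta$ over ordinary pairs of bits, both with mean $u$. It is continuous on $[0,1]$.

For $u<1$, Gibbs' inequality shows that the maximizer is proportional to $(1+\theta\xi\zeta)(1+s\xi)(1+s\zeta)$. Here $s\in[0,u]$ and $\sigma=\operatorname{artanh}s$ satisfy

$$\operatorname{artanh}u=\sigma+\operatorname{artanh}(\theta s),\qquad \Theta'(u)=-2\sigma.$$

For this maximizer $\mathrm E[\zeta|\xi]=a\xi+b$, where

$$a=\frac{\theta(1-s^2)}{1-\theta^2s^2},\qquad b=(1-a)u,\qquad a\pm b=\tanh(J\pm\sigma).$$

Hence

$$\Theta(u)=\eta(u)+\tfrac{1+u}2\eta(a+b)+\tfrac{1-u}2\eta(a-b)+J(a+bu).$$

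Using $\eta(\tanh L)=\ln(2\cosh L)-L\tanh L$, we rewrite this as

$$\Theta(u)=\eta(u)+C+u\kappa, \tag{6}$$

where

$$C=\tfrac12\big(\eta(a+b)+\eta(a-b)\big)+Ja,\qquad \kappa=\operatorname{artanh}(\theta s)-a\sigma=\operatorname{artanh}u-(1+a)\sigma.$$

As a function of $\sigma$, $\operatorname{artanh}(\theta s)$ vanishes at zero and has the decreasing derivative $a$. Therefore $\kappa\ge0$.

### The upper bound on the joint entropy

**Lemma 3.** *For every pair of uniform bits, the defect $d=H_S(\xi\zeta|z)+J\,\mathrm E\xi\zeta-\Theta(u)$ is at most zero.*

*Proof.* If $u=1$, then $H_S(\xi\zeta|z)\le2M(1)=0$ and $\Theta(1)=J$, so $d\le0$. In general $H_S(\xi\zeta|z)\le H(\xi\zeta)$, so $d\le\Theta(0)-\Theta(u)=O(u^2)$.

Put $B(u)=u^{2-\theta/2}e^u$ and suppose that $d>0$ for some pair. By the previous paragraph, $d/B(u)$ attains a positive maximum at a law $P$ with $0<u<1$. We will perturb $P$ and increase this ratio. The numbers $s,\sigma,a,b,C,\kappa$ below are those of this $u$.

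Obtain $P^1$ from $P$ as follows. Replace $\xi$ by a fresh uniform bit, and with probability $a$ replace $\zeta$ by the same fresh bit. Define $P^2$ symmetrically, and put

$$P_t=(1-t)P+\tfrac t2(P^1+P^2).$$

Let $u_t$ and $d_t$ be the values of $u$ and $d$ for $P_t$. The function $M$ still refers to $P$.

*The change in $u$.* Jointly with $\omega$, the two bits of $P_t$ are distributed as $\xi_r$ and $\zeta_r$ respectively, with $r=1-t(1+a)/2$. So $\eta(u_t)=M(r)$. Put $\ell=-M'(1)$. Lemma 2 gives $\ell\ge u\operatorname{artanh}u$. At $t=0$ we get

$$\dot u=-\frac{(1+a)\ell}{2\operatorname{artanh}u}\le-\frac{1+a}2\,u. \tag{7}$$

*The change in entropy.* The law $P_t$ is the average of the two laws $(1-t)P+tP^i$. For $i=1$ write $H_S(\xi\zeta|z)=H_S(\xi|z)+H_S(\zeta|\xi z)$, and for $i=2$ use the symmetric formula. Concavity gives

$$H_S(\xi\zeta|z)_{P_t}\ge M(1-t)+(1-t)\big(H_S(\xi\zeta|z)_P-\eta(u)\big)+tA, \tag{8}$$

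where $A$ is the average of $H_S(\zeta|\xi z)_{P^1}$ and $H_S(\xi|\zeta z)_{P^2}$.

Under $P^1$ the first bit is independent of $\omega$. So is the product of the two bits, which has mean $a$. If this product is $-1$, the second bit is $\zeta$. If it is $+1$, the second bit is distributed as $\zeta_{r_0}$, where $r_0=(1-a)/(1+a)$. Thus, by Lemma 2,

$$\begin{aligned}A&=\eta(a)-\ln2+\tfrac{1-a}2M(1)+\tfrac{1+a}2M(r_0)\\ &\ge\eta(a)-\ln2+\tfrac{1-a}2\eta(u)+\tfrac{1+a}2\eta(r_0u)=C-Ja.\end{aligned}$$

For the last equality, compute the entropy of the table $\frac14(1+a\xi\zeta+b\zeta)$ twice, conditioning once on $\xi\zeta$ and once on $\xi$.

*The change in the ratio.* The correlation under $P_t$ is $(1-t)\mathrm E_P\xi\zeta+ta$. Combining this with (6) and (8), we get

$$d_t\ge d+t\big(\ell-d-u\kappa-\Theta'(u)\dot u\big)+o(t).$$

By (7) and $\kappa\ge0$,

$$\ell-\Theta'(u)\dot u=\frac{\ell\kappa}{\operatorname{artanh}u}\ge u\kappa.$$

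Hence $d_t\ge(1-t)d+o(t)$.

On the other hand, $a\ge\theta(1-s^2)\ge\theta(1-u)$. So (7) gives

$$-\frac{d}{dt}\ln B(u_t)\Big|_{t=0}\ge\frac{(2-\theta/2+u)(1+a)}2\ge\frac{2-\theta/2+u+a}2>1.$$

Thus $d_t/B(u_t)>d/B(u)$ for small $t>0$, which contradicts the choice of $P$. ∎

*Proof of Theorem 3.* Apply the above to the pair $(x,y)$ itself. Write $u=1-2p$, so that $\frac12(H_S(x|z)+H_S(y|z))=H(p)$ in bits. We claim that

$$H_S(xy|z)\le R(H(p)).$$

If $2p(1-p)\le\varepsilon$, this is subadditivity. Otherwise the table $(1-p-\frac\varepsilon2,\frac\varepsilon2,\frac\varepsilon2,p-\frac\varepsilon2)$ has positive entries and positive determinant. It is therefore the maximizer defining $\Theta(u)$ for some $J>0$. Its correlation is $1-2\varepsilon=\mathrm E\,xy$, so Lemma 3 for this $J$ gives the claim.

By continuity, the claim also holds for virtual entropies that are not smooth. We have $I_S(z:xy)=1+H(\varepsilon)-H_S(xy|z)$, and $R$ is nondecreasing. Theorem 1 completes the proof. ∎

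## References

1. I. Razenshteyn. Common information revisited. arXiv:1104.3207, 2011.
2. R. Gray and A. Wyner. Source coding for a simple network. *Bell System Technical Journal* 53, 1974.
3. P. Gács and J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory* 2, 1973.
4. A. Romashchenko. Pairs of words with nonmaterializable mutual information. *Problems of Information Transmission* 36, 2000.
5. K. Makarychev and Yu. Makarychev. Conditionally independent random variables. arXiv:cs/0510029.
6. C. Nair. Equivalent formulations of hypercontractivity using information measures. *International Zurich Seminar*, 2014.
7. N. Kirshner and A. Samorodnitsky. A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres. *IEEE Trans. Inform. Theory* 67, 2021.
8. L. Yu. Gray–Wyner and mutual information regions for doubly symmetric binary sources and Gaussian sources. arXiv:2212.14696.
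9. R. Matveev and A. Romashchenko. Spectral conditions for the Ingleton inequality. arXiv:2602.16536.
10. S. Beigi and A. Gohari. Φ-entropic measures of correlation. *IEEE Trans. Inform. Theory* 64, 2018.
11. C. Wang and A. Gohari. Ribbons from independence structure: hypercontractivity, Φ-mutual information, and matrix Φ-entropy. arXiv:2601.18516.
12. L. Gao, M. Junge, N. LaRacuente and H. Li. Complete positivity order and relative entropy decay. arXiv:2209.11684.
13. P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability* 6, 1996.
14. A. Chernov, An. Muchnik, A. Romashchenko, A. Shen and N. Vereshchagin. Upper semi-lattice of binary strings with the relation "x is simple conditional to y". *Theoretical Computer Science* 271, 2002.
15. A. Wyner and J. Ziv. A theorem on the entropy of certain binary sequences and applications I. *IEEE Trans. Inform. Theory* 19, 1973.
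16. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

## A Construction of a virtual entropy

We prove the "only if" part of Theorem 1. Assume that no family refutes $(\alpha,\beta,\gamma)$. Call a finite variable $W$ *rational* if all the probabilities $\Pr[W=w\mid\omega]$ are rational. Let $\bot$ denote a constant variable.

**Step 1: symmetrization.** Consider the space $\Omega\times\{1,\dots,N\}$, with a uniform and independent second coordinate. Take all its partitions as auxiliary variables. Let $h$ be a function as in Definition 1, and put $g(W)=h(z)+H(W)-h(zW)$. The basic inequalities give

- (a) $g(\bot)=0$ and $0\le g(UW)-g(W)\le H(U|W)$;
- (b) $g(UW)+g(VW)\le g(UVW)+g(W)+I(U:V|W)$;
- (c) $g\le\gamma$, $\ g(x)\ge H(x)-\alpha$, $\ g(y)\ge H(y)-\beta$.

Average $g$ over all permutations of the space that preserve $\omega$. This keeps (a)–(c), and now $g(W)$ depends only on the law of $(\omega,W)$, up to renaming the values of $W$.

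Let $N$ run through the factorials and pass to a diagonal subsequence. We get a function $g$ on the laws of all rational variables. It satisfies (a)–(c) whenever the triple $(U,V,W)$ is rational. Call any such function *admissible*.

**Step 2: two properties of admissible functions.** Let $R_1,\dots,R_k$ be uniform on a finite set, independent of each other and of $(\omega,W)$. By (b),

$$k\big(g(WR_1)-g(W)\big)\le g(WR_1\dots R_k)-g(W)\le\gamma.$$

Since $k$ is arbitrary, $g(WR_1)=g(W)$.

Write $W\preceq W'$ if the law of $(\omega,W)$ can be obtained by passing $W'$ through a channel with rational transition probabilities. By the above and (a), this implies $g(W)\le g(W')$. If also $W'\preceq W$, we call the two variables *equivalent*. Always $\bot\preceq W\preceq\omega$.

Let $[W_1,\dots,W_m]$ denote the variable $(i,W_i)$, where the index $i$ is uniform and independent of everything else. Exponents inside brackets will denote repetition. We claim:

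- (d) If $A\preceq A'$, then the increment $g[A',W_2,\dots,W_m]-g[A,W_2,\dots,W_m]$ does not decrease when each $W_i$ is replaced by some $W_i'\succeq W_i$.

Passing to equivalent variables, we may assume that $A$ is a function of $A'$ and that each $W_i$ is a function of $W_i'$. Apply (b) to

$$W=[A,W_2,\dots,W_m],\quad U=[A',W_2,\dots,W_m],\quad V=[A,W_2',\dots,W_m'].$$

For each value of the index, $W$ determines $U$ or $V$. So $I(U:V|W)=0$, and (d) follows.

**Step 3: linearization.** In the spirit of the greedy algorithm for submodular functions [16], put

$$g_m(W)=\sum_{i=1}^m\big(g[\omega^{i-1},W,\bot^{m-i}]-g[\omega^{i-1},\bot^{m-i+1}]\big).$$

Each summand satisfies (a) and (b) with the entropy terms divided by $m$. By telescoping, $g_m(W)\le g_m(\omega)=g(\omega)$. By (d) and telescoping, $g_m(W)\ge g[W^m]=g(W)$. Hence $g_m$ is admissible.

For rational $s$, let $G(s)$ be the value of $g$ on the variable that shows $\omega$ with probability $s$ and a blank otherwise. Define $G_m$ from $g_m$ in the same way. By (d), $G$ is convex. By (a), $G(1)-G(s)\le(1-s)H(\omega)$. Since

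$$G_m(s)=\sum_{i=1}^m\Big(G\big(\tfrac{i-1+s}m\big)-G\big(\tfrac{i-1}m\big)\Big),$$

convexity gives $sG(1-1/m)\le G_m(s)\le sG(1)$. Replace $g$ by a limit point of the $g_m$. It is admissible, and now $G(s)=sG(1)$.

Consider the increment of $g$ when one of $m$ slots changes from $\bot$ to $\omega$. It equals $g(\omega)/m$ both when all the other slots are $\bot$ and when they are all $\omega$. By (d), it does not depend on the other slots at all.

This increment is the sum of the increments from $\bot$ to $A$ and from $A$ to $\omega$. By (d), both are monotone in the other slots, so both are constant. Thus $g[W_1,\dots,W_m]$ is a sum of the same function of each slot. Taking all slots equal identifies this function:

$$g[W_1,\dots,W_m]=\frac1m\sum_{i=1}^m g(W_i). \tag{9}$$

**Step 4: the function $\varphi$.** Call a measure $\mu$ rational if all the ratios $\mu(\omega)/\mathcal D(\omega)$ are rational. For rational $\mu\le\mathcal D$, let $W_\mu$ show a blank with conditional probability $\mu(\omega)/\mathcal D(\omega)$, and show $\omega$ otherwise. Put

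$$\varphi(\mu)=g(\omega)-g(W_\mu)\ge0.$$

The variables $W_{\mu/m}$ and $[W_\mu,\omega^{m-1}]$ are equivalent. So (9) gives $\varphi(\mu/m)=\varphi(\mu)/m$, and $\varphi$ extends by homogeneity to all rational measures.

Suppose the values of a rational variable $W$ have measures $\mu_1,\dots,\mu_m$. Then $[W_{\mu_1},\dots,W_{\mu_m}]$ and $[W,\omega^{m-1}]$ are equivalent. Indeed, each shows a symbol $j$ with measure $\mu_j/m$, and otherwise reveals $\omega$. By (9),

$$g(\omega)-g(W)=\sum_j\varphi(\mu_j). \tag{10}$$

Apply (a) and (10) to a bit that splits one value of a variable in two. This gives

$$0\le\varphi(\mu+\nu)-\varphi(\mu)-\varphi(\nu)\le|\mu+\nu|\,H\!\Big(\frac{|\mu|}{|\mu+\nu|}\Big),$$

first for $\mu+\nu\le\mathcal D$, and then for all rational measures by homogeneity. Since $\varphi$ vanishes on point masses, it follows that $0\le\varphi(\mu)\le|\mu|\log|\Omega|$. These bounds make $\varphi$ uniformly continuous on bounded sets. It therefore extends to a continuous, homogeneous and superadditive function on $\mathcal M$, which is then concave.

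Put $S(\mu)=\varphi(\mu)-|\mu|\log|\mu|$. By (10), $I_S(z:W)=g(W)$ for rational $W$. Apply (b) to two bits that split one value of $W$ in four. It reads

$$K(\mu+\mu',\nu+\nu')\ge K(\mu,\nu)+K(\mu',\nu'),$$

and this extends to all of $\mathcal M$ by homogeneity and continuity. So $S$ is a virtual entropy, and (c) is exactly (3) for $S$. ∎
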